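# Universal Learning Without Rounds or Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Goldreich and Ron that one algorithm PAC-learns every learnable concept class in essentially optimal expected time. The algorithm is a single loop driven by a ternary counter. It never restarts a learner, because the padded copies of a program already serve as independent repetitions. The printed theorem also asserts a sample bound that is known to be false. We include a refutation, and show that both bounds hold if the algorithm is given one additional number.

## 1 Introduction

Levin [6] showed that a search problem with easily checked solutions can be solved in essentially optimal time by interleaving all programs. Goldreich and Ron carried this idea over to Valiant's model of learning [12].

**Theorem 1** ([3], informal version): *One algorithm PAC-learns every learnable concept class. Up to a constant factor, its expected running time is at most the time needed to run any given learner for the class and to test that learner's hypothesis.*

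The formal statement [3, Theorem 4] makes a similar claim about the number of examples. Its authors withdrew that claim in 2008, noting that their proof concerns time only [4]. The reason is a result of Soloveichik.

**Proposition 2** (after [11]; see the Appendix for a precise statement and proof): *No algorithm satisfies the sample bound of* [3, Theorem 4].

Here we give a simpler proof of the time bound, with the parameters of [3]. In Section 2.5 the same proof yields the time and sample bounds together, for an algorithm that is told their ratio.

From [3] we keep the plan of interleaving all learners, each followed by its own test. Dividing the confidence among infinitely many tests appears already in [8]. Our schedule is a variant of Li and Vitányi's form of Levin's search [7] (see also [5]), and padding is a standard device. The simplification comes from letting padding take care of repetition, after which one set of weights divides both the time and the confidence. Other short enumerate-and-validate arguments appear in [1, 2, 10]. They fix a time bound in advance or lose more than a constant factor, and so do not give Theorem 1.

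## 2 Formal Setting

### 2.1 The learning model

A *concept class* is a sequence $\mathcal C=\{\mathcal C_n\}$, where $\mathcal C_n$ is a set of boolean functions on $\{0,1\}^n$. A learner receives $n$, $0<\epsilon\le 1$ and $0<\delta\le 1/2$. It may draw independent examples $(x,c(x))$, where the target $c\in\mathcal C_n$ and the distribution $D$ of $x$ are unknown. It *PAC-learns* $\mathcal C$ if, for all such parameters, targets and distributions, with probability at least $1-\delta$ it outputs a hypothesis $h$ whose *error* $\Pr_{x\sim D}[h(x)\ne c(x)]$ is at most $\epsilon$. If learners also receive the representation size $\mathrm{size}(c)$, our algorithm just passes it on.

As in [3], a hypothesis is output together with a deterministic program that evaluates it. For a hypothesis class $\mathcal H$, the evaluation time is denoted $t_{\mathrm{EVAL}_{\mathcal H}}(n)\ge1$. An arbitrary program may output a hypothesis that is undefined on some inputs, and we count these inputs as errors. (Section 2.5 shows how to avoid such hypotheses.)

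Time is measured on a unit-cost RAM. Drawing an example, or performing an arithmetic operation on the parameters, takes one step. Programs are strings over $\{1,2\}$, run by a fixed interpreter whose slowdown depends only on the program. A program ends with an end marker, and *whatever follows the marker is never read*. A malformed string is treated as a program that never halts.

### 2.2 Main Result

Throughout, $L=\log_2(1/\delta)/\epsilon$. Note that $L\ge 1$.

**Theorem 3** (the time bound of [3, Theorem 4]): *There is an algorithm* U *with the following property. Suppose that an algorithm* A *PAC-learns* $\mathcal C$ *using* $\mathcal H$ *in worst-case or expected time* $t(n,\mathrm{size}(c),\epsilon,\delta)$. *Then* U *PAC-learns* $\mathcal C$ *in expected time* $O(T)$, *where*

$$T=t(n,\mathrm{size}(c),\epsilon/2,\delta/2)+L\cdot t_{\mathrm{EVAL}_{\mathcal H}}(n).$$

Hidden constants depend only on A, which includes its evaluator. From now on $t$ stands for $t(n,\mathrm{size}(c),\epsilon/2,\delta/2)$.

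Apart from Markov's inequality, we use one case of the Chernoff bound [9, Theorem 4.5]: a binomial variable $X$ with mean $\mu$ satisfies

$$\Pr[X\le 3\mu/4]\le e^{-\mu/32}. \tag{1}$$

### 2.3 Overview of Proof

What separates learning from Levin's setting is that even the right algorithm sometimes fails. Goldreich and Ron therefore restart failed algorithms, and tighten the test at each restart.

However, the list of all strings already contains the restarts. If $a$ is a program for A, then so is every extension of $a$. We give each string a single attempt, and a share of the time that decays exponentially with its length. The $j$-th extension of $a$ has only logarithmically many extra symbols, so its share is $\Omega(1/j^2)$. The probability that this extension is needed is exponentially small in $j$. Hence the expected slowdown is constant.

### 2.4 Proof of Theorem 3

For $w\in\{1,2\}^*$ let $p_w=3^{-|w|-1}$. Then $\sum_w p_w=\sum_{k\ge0}2^k3^{-k-1}=1$.

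> **Thread $w$.** Run the program $w$ on $(n,\epsilon/2,\delta/2)$. If it outputs a hypothesis, evaluate the hypothesis on $m_w=\big\lceil \frac{32}{\epsilon}\ln\frac1{\delta p_w}\big\rceil$ new examples, and *accept* it if it makes at most $\frac34\epsilon m_w$ mistakes.
>
> **Algorithm U.** For $N=1,2,\dots$, perform the next step (if any) of thread $w(N)$, where $w(N)$ is the longest zero-free suffix of $N$ written in ternary. Output the first hypothesis that is accepted, and halt.

The condition $w(N)=w$ defines one residue class modulo $3^{|w|+1}$. Thus thread $w$ gets one of every $1/p_w$ consecutive iterations. Performing $M$ iterations takes time $O(M)$.¹ The threads share no examples or coins, so we may regard them as independent complete runs, of which U sees initial segments.

**Error.** Condition on the hypothesis produced in thread $w$. If its error exceeds $\epsilon$, then by (1) it is accepted with probability at most $e^{-\epsilon m_w/32}\le\delta p_w$. Summing over $w$, the probability that U outputs a hypothesis of error greater than $\epsilon$ is at most $\delta$.

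**Time.** Let $a$ be a program for A, and let $w_1,w_2,\dots$ be the strings that begin with $a$, in order of length. Each of the threads $w_j$ runs A. Since $|w_j|\le|a|+\log_2 j$, we have

$$1/p_{w_j}=O(j^2)\qquad\text{and}\qquad m_{w_j}=O(jL).$$

By Markov's inequality, with probability at least $1-\delta/2-1/4\ge1/2$, algorithm A outputs a hypothesis of error at most $\epsilon/2$ within $4t$ steps. By Markov's inequality again, such a hypothesis fails its test with probability at most $(\epsilon/2)/(3\epsilon/4)=2/3$. So, independently for each $j$, with probability at least $1/6$ thread $w_j$ accepts within $O(jT)$ of its own steps.

If $j$ is the first index for which this happens, then U halts within $O(jT)/p_{w_j}=O(j^3T)$ iterations. Therefore U halts with probability 1, and its expected number of iterations is at most

$$\sum_{j\ge1}(5/6)^{j-1}\cdot O(j^3T)=O(T).\qquad\blacksquare$$

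¹ *Bookkeeping.* The analysis in [3] counts only emulated steps, but the overhead is also easy to bound. Let thread $w$ own the cells $i$ of an array for which $w(i)=w$. Incrementing the counter takes amortized constant time, and the rest of iteration $N$ takes time $O(|w(N)|+1)$. Choose $K$ with $M<3^K\le 3M$. For $k\le K$, a fraction $(2/3)^k$ of the $K$-digit strings end in $k$ nonzero digits. Hence $\sum_{N\le M}|w(N)|\le 3^K\sum_{k\ge1}(2/3)^k\le 6M$. The accepted hypothesis was written by its thread, so copying it out also takes time $O(M)$.

### 2.5 Extensions

**Sample size.** Suppose that A, run with $\epsilon/2$ and $\delta/2$, draws at most $s$ examples in expectation. Without loss of generality $s\le t$. The sample bound printed in [3] is $O(S)$, where $S=s+L\le T$. Proposition 2 rules it out for an unaided algorithm, but one additional input restores it.

**Proposition 4:** *There is an algorithm, taking an extra integer input* $\lambda\ge1$, *that PAC-learns every class* $\mathcal C$ *as in Theorem 3 in expected time* $O(T+\lambda S)$ *and with expected sample size* $O(T/\lambda+S)$. *For* $\lambda=\lceil T/S\rceil$ *these bounds are* $O(T)$ *and* $O(S)$.

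**Proof:** Modify U so that every thread waits for $\lambda$ of its own steps before drawing each example. The expected cost of running A becomes $O(t+\lambda s)$, and each test example costs $O(t_{\mathrm{EVAL}_{\mathcal H}}(n)+\lambda)$. Thus Section 2.4 applies with $T+\lambda S$ in place of $T$. In $M$ iterations at most $M/\lambda$ examples are drawn. ∎

**Total hypotheses.** Here, as in [3], the accepted hypothesis $h$ need not come from A, and it may be slow or undefined on some inputs. To remedy this, let $\tau$ be the longest evaluation time seen in the test of $h$. Output $h$ with a clock that answers 0 after $\tau$ steps. This hypothesis is total, and $\tau$ is at most the running time of U.

The error bound is unaffected. Let $B_r$ be the set of $x$ on which $h$ does not output $c(x)$ within $r$ steps. These sets are finite and nested. Let $B$ be the smallest of them with probability greater than $\epsilon$ (if there is none, every clock gives error at most $\epsilon$). If the clocked hypothesis has error greater than $\epsilon$, then $B\subseteq B_\tau$, so every test example in $B$ was counted as a mistake. Since $B$ is determined before the test, (1) again bounds the probability of such an acceptance by $\delta p_w$.

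**Other models.** The proof of Theorem 3 is unchanged for learning under a fixed distribution, or with membership queries in addition to examples. For exact learning with equivalence queries, the test is a single query. For proper learning with a decidable hypothesis class, each thread also checks that its hypothesis belongs to the class, and the cost of this check is added to $T$.

## 3 Discussion

**What Was Removed:** The proof in [3] works in rounds of doubling length, each with a cutoff on program length and a budget for each length. It returns failed algorithms to a pool. It uses three summable sequences: one for time, one for confidence across algorithms, and one for confidence across restarts. The proof above has no rounds, cutoffs or restarts, and it uses the single sequence $p_w$. It also needs only the lower tail of the Chernoff bound, since any constant probability of success per thread is enough.

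**The Hidden Constant:** Our constant is exponential in the length of the program for A, as is the one in [3], though with a larger base. The gain is in the proof, and the algorithm remains impractical.

## A Details on Proposition 2

For a class that can be learned with no examples, the sample bound of [3, Theorem 4] is $O(L)$, which does not depend on $n$. The following statement contradicts this bound, whether it is read as holding always, in expectation, or with probability $1-\delta$. The proof is Soloveichik's diagonalization [11], adapted to the present model by using parity functions.

**Proposition 2** (formal version): *Suppose that an algorithm* V *PAC-learns every class that can be learned with no examples. Then there is such a class on which, for* $\epsilon=1/5$, $\delta=1/4$, *the uniform distribution and every* $n\ge2$, *algorithm* V *draws at least* $n-1$ *examples with probability greater than* $1/3$.

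**Proof:** For $z\in\{0,1\}^n$ let $\chi_z(x)=\sum_i z_ix_i \bmod 2$. We represent $\chi_z$ by $z$, so all these concepts have the same size. For every computable sequence of strings $z^{(n)}\in\{0,1\}^n$, the class $\mathcal C_n=\{\chi_{z^{(n)}}\}$ can be learned with no examples. Every $z$ occurs in such a sequence, so V succeeds on every $\chi_z$ with probability at least $3/4$.

Fix $n\ge2$, the coins of V, and the sequence of unlabeled examples. As $z$ varies, the runs that halt after at most $n-2$ examples produce at most $2^{n-2}$ hypotheses. Distinct parities disagree on half of the inputs, so each hypothesis has error at most $1/5$ for at most one $z$. By averaging, there is a $z$ for which the probability that V succeeds using at most $n-2$ examples is at most $1/4$. For this $z$, with probability at least $1/2$, algorithm V halts after drawing at least $n-1$ examples.

Let $q_k(z)$ be the probability that V, on target $\chi_z$, halts within $k$ steps after drawing at least $n-1$ examples. This number can be computed exactly by exhaustive simulation. We have shown that $\lim_k q_k(z)\ge1/2$ for some $z\in\{0,1\}^n$. Hence, trying $k=1,2,\dots$ and all $z$ for each $k$, we eventually find a pair with $q_k(z)>1/3$. Let $z^{(n)}$ be the first string found in this way, and let $z^{(1)}=0$. This sequence is computable, and it defines the required class. ∎
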